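\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nov}{\mathrm{nov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fB}{\mathfrak B}
\newcommand{\xb}{\mathbf x}
\newcommand{\Xb}{\mathbf X}
\newcommand{\ab}{\mathbf a}

\title{\bf Generators Must Copy Until They Know the Graph:\\ A Tight Law for Novel Sequence Generation\\ in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence generator is useful when its outputs are both realistic and new. A two-layer transformer that stores the graph of a Bayesian network in its weights can generate from the maximum likelihood estimate (MLE) of its context. In this paper, we determine what that stored graph is worth. Consider positive Bayesian networks on $M$ variables with a fixed in-degree bound of at least three, and a context of $N$ independent sequences. Put $n=\lceil N/\log M\rceil$. We prove that if the graph is unknown, then every accurate generator, on some such network, reproduces a single context sequence verbatim except in $O(n\log(1+M/n))=O(N+\log M)$ positions. This holds for any architecture and any amount of computation. We also give a polynomial-time generator that attains this order on every network, so the law is tight. Changing a constant fraction of the symbols therefore takes $N=\Theta(M\log M)$ examples, as many as learning the whole distribution. In contrast, the transformer that stores the graph is accurate, and is at distance $\Omega(M)$ from every example, with a context of length $O(\log M)$.
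\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} are now the standard tool for generating text, code and biological sequences. Their outputs are expected to look like the data and to differ from the examples they were given. The second requirement is what makes generation difficult, since returning one of the examples is a perfect way to meet the first. Trained models do sometimes return their examples verbatim \citep{carlini}, and it is not well understood when this can be avoided.

Graphical models are a common setting for the theory of transformers as generators. \citet{nichani} and \citet{chen} analyzed how training stores a dependency structure in the weights, leaving the transition probabilities to be estimated from the context. \citet{cao} considered general Bayesian networks, with a context made of $N$ independent sequences. They constructed a two-layer transformer whose weights encode the graph and which generates a further sequence from the in-context MLE. Their theorem compares the transformer with the MLE. It leaves open whether the generated sequence follows the true distribution, whether it is new, and whether a model without the graph could do as well.

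In this work, we answer these three questions. We measure the \emph{novelty} of an output by its Hamming distance to the nearest context sequence, and find the largest novelty compatible with accuracy. Our contributions are as follows.
\begin{itemize}
\item We prove that without the graph, accuracy forces verbatim copying. For networks on $M$ variables, the novelty that can be guaranteed is $O(n\log(1+M/n))$, where $n=\lceil N/\log M\rceil$. Thus each additional example buys, on average, at most a constant number of new symbols, however long the sequences are. For binary variables the bound holds even when the graph is the only unknown.
\item We give a polynomial-time generator whose novelty matches this bound up to a constant factor, from $N=1$ to beyond the point where the novelty becomes linear in $M$.
\item We show that the transformer of \citet{cao} is accurate and has novelty $\Omega(M)$ with a context of logarithmic length. Under a lower bound on the edge strengths, the attainable novelty jumps to $\Omega(M)$ at the context length where the graph becomes recoverable.
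\end{itemize}
Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Context length & Graph unknown & Graph in the weights\\
\midrule
$N=C\log M$ & $\Theta(\log M)$ & $\Theta(M)$\\
$C\log M\le N\le M^{0.99}$ & $\Theta(N)$ & $\Theta(M)$\\
$N=M$ & $\Theta(M\log\log M/\log M)$ & $\Theta(M)$\\
$M\log M\le N\le M^2$ & $\Theta(M)$ & $\Theta(M)$\\
\bottomrule
\end{tabular}
\caption{The largest novelty that an accurate generator can guarantee.}\label{tab}
\end{table}

\noindent\textbf{Notations.} We write $[k]=\{1,\dots,k\}$ and use natural logarithms. For a sequence $x$ and a set $I$ of positions, $x_I$ and $x_{-I}$ are its restrictions to $I$ and to the complement of $I$. The Hamming distance is $d_H$, and the total variation distance is $\TV$. For a random variable $Z$, we put $\|Z\|_p=(\E|Z|^p)^{1/p}$. The constants $c,C$ may change from line to line and never depend on $M$, $N$ or $n$.

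\section{Related Work}

\noindent\textbf{Transformers and graphical models.}
Besides the works above, \citet{cheng} prove that attention trained with a mutual-information objective recovers graphs with several parents per node. \citet{dangelo} interpret soft context matching as smoothed $n$-gram counting. These results concern what a particular architecture computes or learns. Our lower bound applies to every generator. For the sample complexity of learning and testing Bayesian networks, see \citet{canonne}.

\noindent\textbf{Sampling without learning.}
Our notion of accuracy comes from \citet{axelrod} and \citet{rask}, which are the closest earlier works. They show that enlarging a sample, or drawing one differentially private sample, can take quadratically fewer observations than learning. \citet{rask} observe that sampling from an unbiased estimate is exact, and use this for product distributions. Theorem~\ref{thm:known} applies their observation to the MLE of a Bayesian network. Their lower bounds show that an accurate output must depend on individual examples, but do not force it to be close to one. \citet{kleinberg} separate generation from identification for countable collections of languages.

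\noindent\textbf{Necessity of memorization.}
\citet{feldman}, \citet{brown} and \citet{fkl} prove that accurate prediction can require memorization, measured by influence or mutual information. \citet{shah} adapt the long-tail argument to diffusion models. \citet{kalai} and \citet{wu} study the conflict between avoiding invalid outputs and placing mass outside the sample. \citet{bi} studies the price of novelty when an output counts as new if its cell contains no training point. \citet{risteski} find a computational barrier to learning to sample from Ising models. To our knowledge, no earlier work determines the Hamming radius within which an accurate generator for a graphical model must copy.

\noindent\textbf{Techniques.}
The use of Parseval's identity to single out one example comes from the noisy dictatorship test of \citet{hastad}. The passage between a dense constraint system and a random subsystem follows the ideas of \citet{alon} and \citet{rv}. We prove the version we need, since our error must be small compared with a vanishing signal. Our upper bound hides an imperfect modification at a random location, as the shuffling procedures of \citet{axelrod} do.

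\section{Problem Setup}

This section defines the generation task and recalls the generator of \citet{cao}.

\subsection{Accurate and Novel Generation in Bayesian Networks}

A Bayesian network on $[d]^M$ is a distribution
\[
P(x)=\prod_{m=1}^M\theta_m(x_m\mid x_{\cP(m)}),\qquad \cP(m)\subseteq[m-1].
\]
The parent sets $\cP(m)$ form its graph, and the $\theta_m$ are its conditional probability tables. We abbreviate the $m$-th factor by $\theta_m(x)$. Let $\fB=\fB(M,d,D,\gamma)$ be the class of networks with $|\cP(m)|\le D$ and $\theta_m(x)\ge\gamma$ for all $m$ and $x$. Throughout, $d\ge2$, $D\ge1$ and $0<\gamma\le1/(3d)$ are fixed, and $M$ is large.

The context $\Xb=(X^{(1)},\dots,X^{(N)})$ consists of $N$ independent draws from $P$. A \emph{generator} is any randomized map from $\Xb$ to a sequence $Y\in[d]^M$. It is \emph{$\epsilon$-accurate} on a class if
\[
\TV(\mathrm{Law}(Y),P)\le\epsilon\qquad\text{for every $P$ in the class,}
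\]
where the law of $Y$ includes the randomness of the context. In words, a judge who knows $P$ and sees one output can hardly tell it from a true sample. This is weaker than requiring the law of $Y$ given $\Xb$ to be close to $P$, so our lower bound also applies to that requirement. The \emph{novelty} of a sequence $y$ is
\[
\nov(y)=\min_{i\in[N]}d_H(y,X^{(i)}).
\]
The generator $Y=X^{(1)}$ is $0$-accurate and has novelty $0$. For $N\le M^2$, a fresh draw from $P$ has novelty at least $\gamma M/2$ with probability $1-o(1)$.

\subsection{MLE Generation with the Graph in the Weights}

Suppose that $Y_1,\dots,Y_{m-1}$ have been generated. The MLE for the next symbol is the empirical distribution of $X^{(i)}_m$ over those $i$ with $X^{(i)}_{\cP(m)}=Y_{\cP(m)}$. It is undefined if there is no such $i$. We call a left-to-right sampler an \emph{$\epsilon$-MLE sampler} if, at every step where the MLE is defined, it draws $Y_m$ from a distribution within total variation distance $\epsilon/(4M)$ of the MLE.

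In the transformer of \citet{cao}, the first layer erases the non-parents. The second layer averages the symbols $X_m^{(i)}$ with attention weights proportional to
\[
\exp\big(\beta\cdot|\{j\in\cP(m):X_j^{(i)}=Y_j\}|\big).
\]
If some example matches all the parents, then the examples that do not match receive total weight at most $Ne^{-\beta}$. So this rule is an $\epsilon$-MLE sampler for $\beta=\log(4MN/\epsilon)$. We use nothing else about the architecture.

\section{Main theory}

Our results are stated in terms of the function
\[
\rho(n)=n\log(1+M/n),\qquad n\ge1 .
\]
It is increasing in $n$, and the inequality $\log(1+t)\le t/\sqrt{1+t}$ gives
\begin{equation}\label{eq:rho}
\log M\le\rho(n)\le \frac{M}{\sqrt{1+M/n}} .
\end{equation}
The first theorem is our main result.

\begin{theorem}[Accuracy forces copying]\label{thm:lower}
Let $D\ge3$ and $\epsilon\in(0,1)$. There are $C$ and $M_0$, depending only on $d$ and $\epsilon$, with the following property. For all integers $M\ge M_0$ and $n\ge1$, there are a distribution $\Pi$ on $\fB$ and sets $G_P\subseteq[d]^M$ with $P(G_P)\ge1-\epsilon$, such that every generator with context length $N\le n\log M$ satisfies
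\begin{equation}\label{eq:main}
\E_{P\sim\Pi}\ \Pr\big[\,Y\in G_P\ \text{ and }\ \nov(Y)>C\rho(n)\,\big]\le\epsilon .
\end{equation}
In particular, if the generator is $\epsilon$-accurate on the support of $\Pi$, then for some $P$ in that support, $\nov(Y)\le C\rho(n)$ with probability at least $1-3\epsilon$.
\end{theorem}

The set $G_P$ is a validity test that true samples pass. By \eqref{eq:main}, the output either fails the test or is a near copy of one example, so giving up diversity does not help the generator. The generator may know $\Pi$, and the theorem therefore covers a transformer of any size that has been pretrained on unlimited data from other draws of $\Pi$. For $d=2$, with symbols $\pm1$, all the hard networks use the same tables: a root is uniform, and any other variable equals the product of its parents with probability $\frac12+\frac1{20\sqrt n}$. Only the graph is hidden.

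The bound is attained by the following procedure, in which $n=\lceil N/\log M\rceil$ and $\alpha>0$ is a small constant.

\medskip
\noindent\textbf{Algorithm 1} (Resampling a random block).
\begin{enumerate}
\item From $X^{(1)},\dots,X^{(N-1)}$, compute the estimate $\hat P\in\fB$ of Lemma~\ref{lem:est}. Denote its tables by $\hat\theta_m$ and its parent sets by $\hat\cP(m)$. Call the sets $\{m\}\cup\hat\cP(m)$ \emph{families}.
\item Choose $\cJ\subseteq[M]$ with $|\cJ|\ge M/(8D^2)$, so that each family contains at most one element of $\cJ$ and each element of $\cJ$ lies in at most $2D+1$ families.
\item Put $r=\lfloor\alpha\rho(n)\rfloor$ and form $q=\lfloor|\cJ|/r\rfloor$ disjoint blocks of size $r$ in $\cJ$.
\item Pick a block $I$ uniformly at random. Output $X^{(N)}$ with the coordinates in $I$ redrawn from $\hat P(\,\cdot\mid X^{(N)}_{-I})$.
\end{enumerate}
A greedy choice accomplishes Step 2. Indeed, at least $M/2$ positions have at most $2D$ children in $\hat P$, and each of them shares a family with at most $(2D+1)D\le4D^2-1$ other positions.

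\begin{theorem}[A matching generator]\label{thm:upper}
Let $\epsilon\in(0,1)$. There are positive $\alpha,c,M_0$, depending only on $d,D,\gamma,\epsilon$, such that the following holds for $M\ge M_0$ and $1\le N\le M^2$. Algorithm 1 runs in time $M^{O(D)}$ and is $\epsilon$-accurate on $\fB$. For every $P\in\fB$, it has $\nov(Y)\ge c\rho(\lceil N/\log M\rceil)$ with probability at least $1-\epsilon$.
\end{theorem}

Fix $D\ge3$ and $\epsilon<1/6$. Let $r^*(M,N)$ be the largest novelty that an $\epsilon$-accurate generator can reach with probability at least $1/2$ on every $P\in\fB$. The two theorems give
\[
r^*(M,N)=\Theta\Big(n\log\big(1+\tfrac Mn\big)\Big),\qquad n=\Big\lceil\frac N{\log M}\Big\rceil,\qquad 1\le N\le M^2 .
\]
Hence linear novelty requires $N=\Omega(M\log M)$. A context of that order already suffices to learn $P$, because the estimate of Lemma~\ref{lem:est} has $\KL(P\,\|\,\hat P)=O(M/n)$. The situation is very different when the graph is stored in the weights.

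\begin{theorem}[Generation with the graph]\label{thm:known}
Let $\epsilon\in(0,1)$. There are $C$ and $M_0$, depending only on $d,D,\gamma,\epsilon$, such that the following holds for $M\ge M_0$ and $C\log M\le N\le M^2$. For every $P\in\fB$, any $\epsilon$-MLE sampler for the graph of $P$ has $\TV(\mathrm{Law}(Y),P)\le\epsilon$, and $\nov(Y)\ge\gamma M/4$ with probability at least $1-\epsilon$.
\end{theorem}

Storing the graph thus reduces the context needed for linear novelty from $\Theta(M\log M)$ to $O(\log M)$. The next result ties the end of copying directly to structure recovery. Say that a network has \emph{edge strength at least $\delta$} if, for every $m$ and $j\in\cP(m)$, some change of $x_j$ alone changes $\theta_m(x)$ by at least $\delta$.

\begin{corollary}[A jump at structure recovery]\label{cor:jump}
Let $D\ge3$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for large $M$ and every integer $n\ge1$, the following holds on the class of networks in $\fB$ with edge strength at least $1/(10\sqrt n)$.
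\begin{enumerate}
\item[(a)] If $N\le n\log M$, then every $\epsilon$-accurate generator has, on some network, $\nov(Y)\le C\rho(n)$ with probability at least $1-3\epsilon$.
\item[(b)] If $Cn\log M\le N\le M^2$, then the graph can be recovered with probability at least $1-1/M$. Some $\epsilon$-accurate generator has, on every network, $\nov(Y)\ge\gamma M/4$ with probability at least $1-\epsilon$.
\end{enumerate}
\end{corollary}

For edges of strength $1/10$, multiplying a logarithmic context length by a constant raises the attainable novelty from $O(\log M)$ to $\Omega(M)$.

\section{Proof sketch}

This section derives the results above from five lemmas. Complete proofs of the lemmas are in Appendix~\ref{app}.

\subsection{Hidden Hubs and the Proof of Theorem~\ref{thm:lower}}

The hard networks contain \emph{hubs}, which are variables with about $K$ weakly dependent children. Each dependence is masked by two further random parents, so the context does not reveal the hubs. A judge who knows the graph can nevertheless use the children to see whether a hub has been altered. About one position in $K$ is a hub, so a generator cannot safely edit many more than $K$ positions of an example. The main difficulty is to rule out all the other ways of combining the examples, such as splicing them or taking majorities.

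\medskip
\noindent\textbf{Parameters.}
Choose $\lambda\ge2\cdot10^6$ with $2^{1-\lambda/125000}\le\epsilon/4$, and put
\[
\delta=\frac1{10\sqrt n},\quad K=\lceil\lambda\rho(n)\rceil,\quad H=\Big\lfloor\frac M{2K}\Big\rfloor,\quad L=\Big\lfloor\frac M4\Big\rfloor,\quad \sigma=(1+23\delta^2)^{N/2}.
\]
If $K>M/8$, then $\nov(Y)\le M\le16\lambda\rho(n)$, and the theorem holds with $P$ uniform and $G_P=[d]^M$. So assume $K\le M/8$. Then $n<M$, because $\rho(M)=M\log2$. Using $N\le n\log M$ and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:par}
K\delta^2\ge\frac{\lambda}{100}\log\Big(1+\frac Mn\Big)\ge10^4,\qquad K\ge\lambda\log M,\qquad \delta\ge\frac1{10\sqrt M},\qquad \sigma\le M^{1/8}.
\end{equation}
In particular $K\ge n$, so $H\le M/n$ and
\begin{equation}\label{eq:tail}
He^{-K\delta^2/1250}\le(1+M/n)^{1-\lambda/125000}\le\epsilon/4 .
\end{equation}

\noindent\textbf{The random network.}
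Cut the last $HK$ positions into consecutive groups $V_1,\dots,V_H$ of size $K$. The other positions are \emph{roots}, and their number lies between $M/2$ and $2HK$. Partition the roots into nonempty sets $O_1,\dots,O_H$ of size at most $2K$. Also fix two disjoint sets $B,B'$ of $L$ roots each. With $V_0=\emptyset$, the \emph{candidates} for group $b$ are the pairs in
\[
\cA_b=(O_b\cup V_{b-1})\times\{2,\dots,d\}.
\]
We have $|\cA_b|\le3dK$, and the positions occurring in $\cA_b$ precede $V_b$. Every position outside $V_H$ occurs in exactly one $\cA_b$.

We attach signs to a sequence $x$. For a position $m$, let $\bar x_m=1$ if $x_m=1$, and $\bar x_m=-1$ otherwise. For a candidate $a=(j,\tau)$, let $\bar x_a=-1$ if $x_j=\tau$, and $\bar x_a=1$ otherwise. Let $\pi$ be the law on $[d]$ that gives mass $1/2$ to the symbol $1$ and spreads the rest evenly. Under $\pi$, the sign $\bar x_m$ is uniform.

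Now draw a hub $a_b\in\cA_b$ for each $b$, and a triple $\omega_m=(k_m,l_m,e_m)\in B\times B'\times\{0,1\}$ for each non-root $m$. All these choices are uniform and independent. Define
\[
T_m(x)=\bar x_m\,\bar x_{a_b}^{\,e_m}\,\bar x_{k_m}\bar x_{l_m}\quad(m\in V_b),\qquad
P(x)=\prod_{m=1}^M\pi(x_m)\prod_{m\text{ non-root}}\big(1+\delta T_m(x)\big).
\]
This is a Bayesian network of in-degree at most three, with table entries at least $0.45/(d-1)\ge\gamma$. With minimal parent sets, it has edge strength at least $\delta$. Let $\Pi$ be the law of $P$. Call $x$ \emph{balanced} if the averages of $\bar x_k$ over $B$ and over $B'$ are both at most $M^{-1/3}$ in absolute value. The test is
\[
G_P=\Big\{x:\ x\text{ is balanced, and }\frac1K\sum_{m\in V_b}T_m(x)\ge0.96\,\delta\text{ for every }b\Big\}.
\]

\noindent\textbf{What the context reveals.}
Let $\Omega=\{\pm1\}^N$, with coordinatewise multiplication. For a position or a candidate $m$, let $\xb_m=(\bar X^{(i)}_m)_{i\in[N]}\in\Omega$. Writing $\chi_S(z)=\prod_{i\in S}z(i)$, set
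\[
h(z)=\prod_{i=1}^N\big(1+\delta z(i)\big),\qquad g=h-1=\sum_{\emptyset\ne S\subseteq[N]}\delta^{|S|}\chi_S .
\]
Given $\ab=(a_1,\dots,a_H)$ and the $\omega_m$, the density of the context with respect to independent $\pi$ entries is
\begin{equation}\label{eq:lik}
\prod_{b=1}^H\prod_{m\in V_b}h\big(\xb_m\xb_{a_b}^{e_m}\xb_{k_m}\xb_{l_m}\big).
\end{equation}
Let $Z_m$ be the average of the $m$-th factor over the $2L^2$ values of $\omega_m$. Let $\PP$ be the joint law of $(\ab,\Xb,Y)$. Let $\PP_0$ be the corresponding law when $\Xb$ instead has independent $\pi$ entries and is independent of $\ab$. The first lemma says that the context looks like noise.

\begin{lemma}\label{lem:hide}
We have $\TV(\PP,\PP_0)=O(M^{-3/8})$ and $\PP_0\big[\sum_m(Z_m-1)^2>1\big]=O(M^{-3/4})$.
\end{lemma}

For $a\in\cA_b$ and $y\in[d]^M$, define
\[
F_a(y)=\frac1{2KL^2}\sum_{m\in V_b}\ \sum_{e\in\{0,1\}}\ \sum_{k\in B,\ l\in B'}\bar y_m\bar y_a^{\,e}\bar y_k\bar y_l\ g(\xb_m\xb_a^e\xb_k\xb_l).
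\]
We will see that this approximates the score that $y$ can expect on group $b$ if $a$ is the hub. Call $a$ \emph{plausible for $y$} if $F_a(y)\ge0.9\,\delta$. This notion depends only on $\Xb$ and $y$.

The generator chooses $y$ after seeing the context, so we need to control $F_a(y)$ for all $y$ at once. The next lemma shows that a form of this type can be large only through correlation with a single example.

\begin{lemma}\label{lem:form}
Let $z_1,\dots,z_J$ be random elements of $\Omega$ such that $z_jz_{j'}$ is uniform on $\Omega$ for all but at most $\delta J^2$ ordered pairs $(j,j')$. Let $L'\ge1/\delta$, and let $\xi_1,\dots,\xi_{L'},\zeta_1,\dots,\zeta_{L'}$ be independent uniform elements of $\Omega$, independent of $(z_j)$. Then there is a random variable $\Gamma\ge0$ with $\|\Gamma\|_{24}\le C\sigma\sqrt{\delta/L'}$, for an absolute constant $C$, such that
\[
\frac1{JL'^2}\sum_{j,k,l}u_jv_kw_l\,g(z_j\xi_k\zeta_l)\le\max\Big\{\delta^2,\ \delta\max_{i\in[N]}\Big|\frac1J\sum_ju_jz_j(i)\Big|\Big\}+\Gamma
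\]
for all $u\in[-1,1]^J$ and all $v,w\in[-1,1]^{L'}$.
\end{lemma}

Applying this to two candidates at a time turns correlation into exact agreement, and shows that all groups point to the same example.

\begin{lemma}\label{lem:rigid}
With $\PP_0$-probability $1-O(d^2/M)$, the context has the following property. For every $y\in[d]^M$, there is an $i\in[N]$ such that $\bar y_a=\bar X^{(i)}_a$ for every candidate $a$ that is plausible for $y$. Consequently, at least $\nov(y)-K$ candidates are implausible for $y$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $P$, each sign $T_m(x)$ has conditional mean $\delta$ given the earlier coordinates, so these signs are independent. The root signs are independent and uniform. Hoeffding's inequality and \eqref{eq:tail} give $P(G_P)\ge1-\epsilon/4-o(1)$.

Let $\mathcal E$ be the event that $\sum_m(Z_m-1)^2\le1$ and some hub $a_b$ is implausible for $Y$. It is determined by $(\ab,\Xb,Y)$. Put $r_0=(1+3d\log(4/\epsilon))K$, and note that $r_0\le C\rho(n)$.

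\emph{A novel output meets an implausible hub.}
Under $\PP_0$, the hubs are independent and uniform given $(\Xb,Y)$. If $\cA_b$ contains $t_b$ implausible candidates, then all hubs are plausible with conditional probability
\[
\prod_b\Big(1-\frac{t_b}{|\cA_b|}\Big)\le\exp\Big(-\frac{\sum_bt_b}{3dK}\Big).
\]
When the conclusion of Lemma~\ref{lem:rigid} holds and $\nov(Y)>r_0$, this is at most $\epsilon/4$. Lemma~\ref{lem:hide} therefore gives
\begin{equation}\label{eq:first}
\PP\big[\nov(Y)>r_0\text{ and }\mathcal E\text{ fails}\big]\le\epsilon/4+o(1).
\end{equation}

\emph{An implausible hub makes the test fail.}
Condition on a value of $(\ab,\Xb,Y)$ in $\mathcal E$, and fix $b$ such that $a_b$ is implausible. We may assume that $Y$ is balanced, since otherwise $Y\notin G_P$. The generator sees only $\Xb$. So by \eqref{eq:lik}, the $\omega_m$ are conditionally independent, and for $m\in V_b$ the value $(k,l,e)$ has probability $h(\xb_m\xb_{a_b}^e\xb_k\xb_l)/(2L^2Z_m)$.

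Let $\mu_m$ be the conditional mean of $T_m(Y)$. Substituting $h=1+g$ and using that $Y$ is balanced, we get
\[
\frac1K\sum_{m\in V_b}Z_m\mu_m\le F_{a_b}(Y)+M^{-2/3}.
\]
Also $|\mu_m-Z_m\mu_m|\le|Z_m-1|$, and the average of $|Z_m-1|$ over $V_b$ is at most $K^{-1/2}$ by the Cauchy--Schwarz inequality. For large $M$, \eqref{eq:par} now yields
\[
\frac1K\sum_{m\in V_b}\mu_m\le0.9\,\delta+M^{-2/3}+K^{-1/2}\le0.92\,\delta .
\]
The signs $T_m(Y)$ are conditionally independent. By Hoeffding's inequality and \eqref{eq:tail}, the conditional probability that $Y\in G_P$ is at most $e^{-K\delta^2/1250}\le\epsilon/4$.

Together with \eqref{eq:first}, this proves \eqref{eq:main}. The last assertion follows because an $\epsilon$-accurate generator has $\Pr[Y\notin G_P]\le2\epsilon$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

We begin with a standard estimate. For $T\subseteq[m-1]$, let $\hat p_{m,T}(s\mid t)$ be the frequency of $X^{(i)}_m=s$ among the context sequences with $X^{(i)}_T=t$.

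\begin{lemma}\label{lem:est}
Let $P\in\fB$.
\begin{enumerate}
\item[(i)] Fix $m,s,t$, a set $T\subseteq[m-1]$ with $|T|\le2D$, and $\eta\in(0,1]$. With probability at least $1-3\exp(-\gamma^{2D}\eta^2N/8)$, the frequency $\hat p_{m,T}(s\mid t)$ is defined and is within $\eta$ of $P(x_m=s\mid x_T=t)$.
\item[(ii)] Let $n=\lceil N/\log M\rceil$ and let $M$ be large. From $N-1$ sequences, one can compute in time $NM^{O(D)}$ a network $\hat P\in\fB$ such that $\max_{m,x}|\hat\theta_m(x)-\theta_m(x)|\le C_0/\sqrt n$ with probability at least $1-1/M$. Here $C_0$ depends only on $d,D,\gamma$.
\end{enumerate}
\end{lemma}

Fix an estimate $\hat P$ that satisfies the bound in (ii), and put $\bar\eta=C_0/(\gamma\sqrt n)$. If we draw a sequence from $P$ and redraw the block $I$ from $\hat P$, the result has density
\[
f_I(x)=\frac{\hat P(x_I\mid x_{-I})}{P(x_I\mid x_{-I})}
\]
with respect to $P$. Let $\cN(I)$ be the set of $m$ such that $I$ meets $\{m\}\cup\cP(m)\cup\hat\cP(m)$. When $r\gg n$, an individual $f_I$ can be far from $1$. The next lemma shows that the errors of different blocks are nearly uncorrelated, so that they average out when the block is random.

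\begin{lemma}\label{lem:block}
Let $I\ne I'$ be blocks with $\bar\eta^2|\cN(I)|\le s$ and $\bar\eta^2|\cN(I')|\le s$. For an absolute constant $C$,
\[
\E_P(f_I-1)^2\le e^{8s},\qquad\big|\E_P(f_I-1)(f_{I'}-1)\big|\le Ce^{Cs}\,\bar\eta\sqrt{|\cN(I)\cap\cN(I')|}.
\]
The first bound needs only the hypothesis on $I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $\alpha\le\min\{\gamma/4,\,1/(8D^2)\}$. By \eqref{eq:rho}, for large $M$ we have $r\ge\alpha\rho(n)/2\ge(\alpha/2)\log M$ and
\begin{equation}\label{eq:q}
q\ge\frac M{16D^2r}\ge\frac{\sqrt{1+M/n}}{16D^2\alpha}.
\end{equation}
Under $\hat P$, the coordinates in $\cJ$ are independent given those outside $\cJ$. The conditional law of each is proportional to a product of at most $2D+1$ table entries. This and Lemma~\ref{lem:est} give the running time.

\emph{Novelty.}
Each redrawn coordinate changes with probability at least $\gamma^{2D+1}/d$, independently of the others. Hence $d_H(Y,X^{(N)})\ge\gamma^{2D+1}r/(2d)$ with probability $1-o(1)$. For $i<N$, each coordinate of $X^{(N)}$ differs from that of $X^{(i)}$ with probability at least $\gamma$, given $X^{(i)}$ and the earlier coordinates. So with probability at least $1-Ne^{-\gamma M/8}$, we have $d_H(Y,X^{(i)})\ge\gamma M/2-r\ge r$ for all $i<N$. This proves the novelty bound.

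\emph{Accuracy.}
Condition on the first $N-1$ sequences, and assume that the bound of Lemma~\ref{lem:est}(ii) holds. Then $Y$ has density $q^{-1}\sum_If_I$ with respect to $P$. Each $m$ lies in at most $2D+1$ of the sets $\cN(I)$, so
\begin{equation}\label{eq:count}
\sum_I|\cN(I)|\le(2D+1)M,\qquad\sum_{I\ne I'}|\cN(I)\cap\cN(I')|\le(2D+1)^2M .
\end{equation}
Put $s=4(2D+1)\bar\eta^2M/(\epsilon q)$, and call $I$ \emph{light} if $\bar\eta^2|\cN(I)|\le s$. At most $\epsilon q/4$ blocks are not light. By \eqref{eq:q},
\[
s\le C_1r/n\le C_1\alpha\log(1+M/n).
\]
Here and below, $C_1,C_2,C_3$ do not depend on $\alpha$. Lemma~\ref{lem:block}, the Cauchy--Schwarz inequality and \eqref{eq:count} give
\[
\E_P\Big(\frac1q\sum_{I\text{ light}}(f_I-1)\Big)^2
\le Ce^{Cs}\Big(\frac1q+\frac{(2D+1)\bar\eta\sqrt M}q\Big)
\le\frac{C_2e^{C_2s}}{\sqrt q},
\]
where the last step uses $\bar\eta^2M/q\le s$. By \eqref{eq:q}, the right side is at most
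\[
C_3\sqrt\alpha\,(1+M/n)^{C_1C_2\alpha-1/4}.
\]
Choose $\alpha$ so small that the exponent is negative and $C_3\sqrt\alpha\le\epsilon^2$. The light blocks then contribute at most $\epsilon/2$ to the total variation distance. The other blocks contribute at most $\epsilon/4$, and the failure of the estimate contributes at most $1/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $\mathcal E$ be the event that every row of every MLE table is defined and has all entries at least $\gamma/2$. By Lemma~\ref{lem:est}(i) and a union bound, $\mathcal E$ fails with probability at most $\epsilon/4$ when $C$ is large.

Let $Y^*$ be generated from the exact MLE, with $Y^*=\bot$ if an undefined row is met. Write $\tilde\theta_m(y)$ for the MLE entry, set to $0$ when it is undefined. It depends only on the first $m$ coordinates of the context sequences. Given their first $m-1$ coordinates, its mean is $\theta_m(y)$ if it is defined, and $0$ otherwise. Conditioning successively for $m=M,\dots,1$ gives
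\[
\Pr[Y^*=y]=\E\prod_{m=1}^M\tilde\theta_m(y)\le P(y)\qquad\text{for every }y\in[d]^M.
\]
Therefore $\TV(\mathrm{Law}(Y^*),P)=\Pr[Y^*=\bot]\le\epsilon/4$. For each context in $\mathcal E$, a step-by-step coupling makes $Y=Y^*$ except with probability $\epsilon/4$. Thus $\TV(\mathrm{Law}(Y),P)\le3\epsilon/4$.

For a context in $\mathcal E$, each $Y_m^*$ differs from $X^{(i)}_m$ with probability at least $\gamma/2$ given the past. By Chernoff's bound, $\Pr[\nov(Y)<\gamma M/4]\le\epsilon/2+Ne^{-\gamma M/16}\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
Put $\delta=1/(10\sqrt n)$. Part (a) holds because $\Pi$ is supported on networks of edge strength at least $\delta$. For (b), take $C$ so large that the error in Lemma~\ref{lem:est}(ii) is at most $\delta/5$. When that bound holds, $j\in\cP(m)$ exactly when some change of $x_j$ changes $\hat\theta_m(x)$ by more than $\delta/2$. Run the attention rule of Section 3.2 on the recovered graph, with $\epsilon/2$ in place of $\epsilon$. It coincides with the sampler for the true graph except with probability $1/M$, so Theorem~\ref{thm:known} applies.
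\end{proof}

\section{Conclusion}

We have determined, up to constant factors, how far an accurate generator for Bayesian networks can depart from its context. Without the graph, the answer is $n\log(1+M/n)$ symbols, where $n=\lceil N/\log M\rceil$, and linear novelty costs as much data as learning. With the graph, the two-layer transformer of \citet{cao} reaches linear novelty from a logarithmic context. This gives a statistical reason for storing structure in the weights and reading the tables from the context.

Several questions remain. The lower bound is proved for $D\ge3$, and the laws for $D=1$ and $D=2$ may be different. It relies on hubs, so a bound on the out-degree may allow more novelty. It concerns one constructed family of networks, with large constants, and does not assert that copying is necessary on any particular real data set. Finally, our upper bounds concern one output per context. They do not imply that many outputs from the same context are jointly close to independent samples.

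\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{app}

We write $\E_z$ for the average over a uniform $z\in\Omega$, and $\hat f(S)=\E_zf(z)\chi_S(z)$. We use two published inequalities.

\medskip
\noindent\textbf{Hypercontractivity} \citep[Chapter 9]{odonnell}. For $p\ge2$ and a real function $f$ of independent uniform signs,
\begin{equation}\label{eq:hyper}
\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2 .
\end{equation}
In particular, $\|g\|_2\le\|g\|_{24}\le\sigma$.

\medskip
\noindent\textbf{Symmetrization and contraction} \citep[Lemma 6.3 and Theorem 4.12]{lt}. Let $\mathcal F$ be a bounded class of real functions on $\Omega$. Let $\zeta_1,\dots,\zeta_L$ be independent uniform points, and let $\kappa_1,\dots,\kappa_L$ be uniform signs, independent of each other and of the points. For $p\ge1$,
\begin{equation}\label{eq:sym}
\Big\|\sup_{f\in\mathcal F}\Big|\frac1L\sum_l|f(\zeta_l)|-\E_z|f(z)|\Big|\Big\|_p\le4\,\Big\|\sup_{f\in\mathcal F}\Big|\frac1L\sum_l\kappa_lf(\zeta_l)\Big|\Big\|_p .
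\end{equation}

\subsection{Proof of Lemma~\ref{lem:hide}}

\begin{proof}
Fix $\ab$, and call $(X_m^{(i)})_{i\in[N]}$ the $m$-th column of the context. By \eqref{eq:lik}, the density of $\Xb$ under $\PP$ with respect to $\PP_0$ is $\prod_mZ_m$. The factor $Z_m$ depends only on the first $m$ columns, and has $\PP_0$-mean one given the first $m-1$. It is therefore the conditional density of column $m$. Put
\[
\Phi=\E_z\Big(\frac1{L^2}\sum_{k\in B,\ l\in B'}g(z\xb_k\xb_l)\Big)^2 .
\]
Under $\PP_0$ and given the earlier columns, $\xb_m\xb_{a_b}^e$ is uniform for each $e\in\{0,1\}$. Jensen's inequality for the average over $e$ gives
\[
\E_0\big[(Z_m-1)^2\mid\text{earlier columns}\big]\le\Phi .
\]
The quantity $\Phi$ depends only on root columns, whose law is the same under $\PP$ and $\PP_0$. For $(k,l)\ne(k',l')$, the points $z\xb_k\xb_l$ and $z\xb_{k'}\xb_{l'}$ are independent and uniform. Since $g$ has mean zero, $\E\Phi=\|g\|_2^2/L^2\le\sigma^2/L^2$. Hence
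\[
\E_0\sum_m(Z_m-1)^2\le M\sigma^2/L^2=O(M^{-3/4}),
\]
and Markov's inequality gives the second claim.

For the first claim, use $\log Z_m\le Z_m-1$. Given the earlier columns, the $\PP$-mean of $Z_m-1$ equals the $\PP_0$-mean of $(Z_m-1)^2$. So the Kullback--Leibler divergence between the two laws of $\Xb$ given $\ab$ is at most $M\,\E\Phi=O(M^{-3/4})$. Apply Pinsker's inequality and average over $\ab$. Adjoining $Y$ does not increase the distance, since $Y$ is drawn from the same kernel under both laws.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:form}}

\begin{proof}
We write $L$ for $L'$, and $\|\cdot\|$ for $\|\cdot\|_{24}$. Let $\kappa_l$ and $\kappa'_k$ be new independent uniform signs. Define
\[
g_u(z)=\frac1J\sum_ju_jg(z_jz),\qquad\varphi_u(z)=\frac1L\sum_l\kappa_lg_u(z\zeta_l),\qquad\Theta=\sup_u\E_z|\varphi_u(z)| .
\]
We first bound $\Theta$. We then replace the averages over $(\zeta_l)$ and over $(\xi_k)$ by averages over $\Omega$, where Parseval's identity applies.

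\emph{Step 1: bounding $\Theta$.}
Let $\beta_S=L^{-1}\sum_l\kappa_l\chi_S(\zeta_l)$. By \eqref{eq:hyper}, $\|\beta_S\|^2\le23/L$. Put $\psi=\sum_{S\ne\emptyset}\delta^{2|S|}\beta_S^2\chi_S$. Parseval's identity gives $\E_z\varphi_u(z)^2=J^{-2}\sum_{j,j'}u_ju_{j'}\psi(z_jz_{j'})$, so
\[
\|\Theta\|^2=\|\Theta^2\|_{12}\le\frac1{J^2}\sum_{j,j'}\|\psi(z_jz_{j'})\|_{12}.
\]
For every pair, the triangle inequality gives
\[
\|\psi(z_jz_{j'})\|_{12}\le\sum_{S\ne\emptyset}\delta^{2|S|}\|\beta_S\|^2\le C\sigma^2/L .
\]
If $z_jz_{j'}$ is uniform, apply \eqref{eq:hyper} given $(\kappa_l,\zeta_l)_l$, followed by the triangle inequality in $L^6$. This gives the better bound
\[
\|\psi(z_jz_{j'})\|_{12}^2\le\sum_{S\ne\emptyset}11^{|S|}\delta^{4|S|}\|\beta_S\|^4\le\frac{C\delta^2(1+11\delta^2)^N}{L^2}\le\frac{C\delta^2\sigma^2}{L^2}.
\]
At most a fraction $\delta$ of the pairs are exceptional, and $\sigma\ge1$. Hence $\|\Theta\|^2\le C\delta\sigma^2/L$.

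\emph{Step 2: replacing the average over $(\zeta_l)$.}
Let $f_{u,v}(z)=L^{-1}\sum_kv_kg_u(\xi_kz)$. The form in the lemma is
\[
\frac1L\sum_lw_lf_{u,v}(\zeta_l)\le\E_z|f_{u,v}(z)|+\Gamma_1,\qquad
\Gamma_1=\sup_{u,v}\Big|\frac1L\sum_l|f_{u,v}(\zeta_l)|-\E_z|f_{u,v}(z)|\Big| .
\]
Apply \eqref{eq:sym} given $(z_j)$ and $(\xi_k)$, and evaluate the supremum over $v$. Then apply \eqref{eq:sym} to the points $\xi_k$, given all the other variables. We obtain
\[
\|\Gamma_1\|\le4\,\Big\|\sup_u\frac1L\sum_k|\varphi_u(\xi_k)|\Big\|
\le4\|\Theta\|+16\,\Big\|\sup_u\Big|\frac1{L^2}\sum_{k,l}\kappa'_k\kappa_lg_u(\xi_k\zeta_l)\Big|\Big\| .
\]
The last supremum is at most the average over $j$ of $|L^{-2}\sum_{k,l}\kappa_k'\kappa_lg(z_j\xi_k\zeta_l)|$. Given the points, each of these double sums is a quadratic polynomial in the signs. By \eqref{eq:hyper}, its squared norm is at most
\[
\frac{23^2}{L^4}\Big\|\sum_{k,l}g(z_j\xi_k\zeta_l)^2\Big\|_{12}\le\frac{23^2\sigma^2}{L^2}.
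\]
Thus $\|\Gamma_1\|\le4\|\Theta\|+C\sigma/L$.

\emph{Step 3: replacing the average over $(\xi_k)$.}
For $s:\Omega\to[-1,1]$, let $(g_u*s)(\xi)=\E_z\,g_u(\xi z)s(z)$, and put
\[
\Gamma_2=\sup_{u,s}\Big|\frac1L\sum_k|(g_u*s)(\xi_k)|-\E_z|(g_u*s)(z)|\Big| .
\]
Taking $s$ to be the sign of $f_{u,v}$ gives
\[
\E_z|f_{u,v}(z)|=\frac1L\sum_kv_k(g_u*s)(\xi_k)\le\E_z|(g_u*s)(z)|+\Gamma_2 .
\]
Moreover,
\[
\sup_{u,s}\Big|\frac1L\sum_k\kappa'_k(g_u*s)(\xi_k)\Big|=\sup_u\E_z\Big|\frac1L\sum_k\kappa'_kg_u(\xi_kz)\Big|,
\]
which has the same law as $\Theta$. So \eqref{eq:sym} gives $\|\Gamma_2\|\le4\|\Theta\|$.

\emph{Step 4: Parseval's identity.}
Since $\sum_S\hat s(S)^2\le1$,
\[
\E_z|(g_u*s)(z)|\le\Big(\sum_S\hat g_u(S)^2\hat s(S)^2\Big)^{1/2}\le\max_S|\hat g_u(S)| .
\]
Here $\hat g_u(\emptyset)=0$ and $\hat g_u(\{i\})=\delta J^{-1}\sum_ju_jz_j(i)$, while $|\hat g_u(S)|\le\delta^2$ for $|S|\ge2$. The lemma follows with $\Gamma=\Gamma_1+\Gamma_2$, because $1/L\le\sqrt{\delta/L}$.
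\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
We work under $\PP_0$, where the vectors $\xb_m$, $m\in[M]$, are independent and uniform. For $a\in\cA_b$, put
\[
R_{i,b}(y)=\frac1K\sum_{m\in V_b}\bar y_m\bar X^{(i)}_m,\qquad
R_{i,a}^*(y)=\begin{cases}R_{i,b}(y)&\text{if }\bar y_a=\bar X_a^{(i)},\\0&\text{otherwise.}\end{cases}
\]

\emph{A bound for two candidates.}
Fix $a\in\cA_b$ and $a'\in\cA_{b'}$, possibly equal. Form a list of $J=4K$ points $z_j$, with coefficients $u_j$, as follows. For $m\in V_b$ and $e\in\{0,1\}$, include the point $\xb_m\xb_a^e$ with coefficient $\bar y_m\bar y_a^{\,e}$. Do the same for $V_{b'}$ and $a'$. Summing over $e$ shows that
\[
\frac1J\sum_ju_jz_j(i)=\frac{R^*_{i,a}(y)+R^*_{i,a'}(y)}2 .
\]
Suppose that two points come from positions $m>m'$. Their product is $\xb_m$ times factors that depend only on positions before $m$, so it is uniform. At most $4J=J^2/K\le\delta J^2$ ordered pairs come from the same position.

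Remove two positions from each of $B$ and $B'$, including the positions of $a$ and $a'$ if they lie there. The vectors $\xb_k,\xb_l$ at the remaining positions are independent of $(z_j)$. So Lemma~\ref{lem:form} applies with $L'=L-2$, $v_k=\bar y_k$ and $w_l=\bar y_l$. The removed terms make up at most a fraction $4/L$ of the terms of $(F_a+F_{a'})/2$. In each of them, the argument of $g$ is uniform. Their total absolute contribution is therefore bounded, for all $y$, by a random variable of $L^{24}$ norm at most $4\sigma/L$. It follows that for all $y$,
\begin{equation}\label{eq:pair}
\frac{F_a(y)+F_{a'}(y)}2\le\max\Big\{\delta^2,\ \delta\max_i\frac{|R^*_{i,a}(y)+R^*_{i,a'}(y)|}2\Big\}+\Gamma_{a,a'},
\end{equation}
where $\|\Gamma_{a,a'}\|_{24}\le C\sigma\sqrt{\delta/L}$. By Markov's inequality and \eqref{eq:par},
\[
\PP_0[\Gamma_{a,a'}>\delta/100]\le\Big(\frac{C\sigma}{\sqrt{\delta L}}\Big)^{24}\le\big(CM^{1/8-1/4}\big)^{24}=O(M^{-3}).
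\]
There are at most $d^2M^2$ pairs of candidates. So with probability $1-O(d^2/M)$, every $\Gamma_{a,a'}$ is at most $\delta/100$.

\emph{The examples are distinct on each group.}
We have $N\le M^2$ and $K\ge\lambda\log M$. By Hoeffding's inequality, with probability $1-O(1/M)$,
\[
\Big|\frac1K\sum_{m\in V_b}\bar X_m^{(i)}\bar X_m^{(i')}\Big|\le\frac12\qquad\text{for all $b$ and all }i\ne i' .
\]
Then for each $y$ and $b$, at most one $i$ has $|R_{i,b}(y)|\ge0.78$. Indeed, up to a global sign, two such examples would each differ from $\bar y$ on at most $11\%$ of $V_b$. Their correlation would be at least $0.56$ in absolute value.

\emph{Conclusion.}
Assume that both events hold, and fix $y$. If no candidate is plausible, then any $i$ works. Otherwise, fix a plausible $a\in\cA_b$, and let $a'$ be any plausible candidate. Since $\delta\le0.1$, inequality \eqref{eq:pair} gives an $i$ with $|R^*_{i,a}(y)+R^*_{i,a'}(y)|\ge1.78$. Both terms then have absolute value at least $0.78$. The first term shows that $i$ is the unique index with $|R_{i,b}(y)|\ge0.78$, so $i$ does not depend on $a'$. The second term shows that $\bar y_{a'}=\bar X^{(i)}_{a'}$. This proves the first claim.

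Finally, let $j\notin V_H$ be a position with $y_j\ne X_j^{(i)}$. One of these two symbols is some $\tau\ge2$. The two sequences have different signs at the candidate $(j,\tau)$, so that candidate is implausible. There are at least $d_H(y,X^{(i)})-K\ge\nov(y)-K$ such positions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

\begin{proof}
(i) Each symbol has probability at least $\gamma$ given all earlier coordinates, and hence given any subset of them. So $P(x_T=t)\ge\gamma^{2D}$. By Chernoff's bound, at least $\gamma^{2D}N/2$ sequences have $X^{(i)}_T=t$, except with probability $\exp(-\gamma^{2D}N/8)$. Given the set of these sequences, Hoeffding's inequality bounds the probability of an error larger than $\eta$ by $2\exp(-\gamma^{2D}\eta^2N)$.

(ii) Put $\eta=C_0/\sqrt n$, where $C_0\ge2$. If $\eta\ge1$, return the uniform distribution. Otherwise $n>4$, so $N-1\ge(n/2)\log M$. There are at most $(dM)^{2D+1}$ choices of $(m,T,s,t)$ with $|T|\le2D$. For large $C_0$, part (i) shows that with probability at least $1-1/M$, all these frequencies in the first $N-1$ sequences are defined and have error at most $\eta/2$. Assume that this event holds.

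For each $m$, search for a set $S\subseteq[m-1]$ with $|S|\le D$, and a table $\hat\theta_m$ with entries at least $\gamma$, such that
\[
|\hat\theta_m(s\mid t_S)-\hat p_{m,T}(s\mid t)|\le\eta/2
\]
for all $s,t$ and all $T$ with $S\subseteq T\subseteq[m-1]$ and $|T|\le2D$. For each $S$, this is a linear feasibility problem. The true parent set and table are feasible, because $P(x_m=s\mid x_T=t)=\theta_m(s\mid t_{\cP(m)})$ whenever $\cP(m)\subseteq T\subseteq[m-1]$. For any feasible pair, the constraint for $T=S\cup\cP(m)$ gives $|\hat\theta_m(x)-\theta_m(x)|\le\eta$ for all $x$. If a frequency is undefined or the search fails, return the uniform distribution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
Let $A$ be either $I$ or $I\cup I'$. Define
\[
\ell_m(x)=\log\frac{\theta_m(x)}{\hat\theta_m(x)},\qquad U=\sum_{m\in\cN(A)}\ell_m,\qquad P_A=Pe^{-U}.
\]
Then $P_A$ is the Bayesian network that uses $\hat\theta_m$ for $m\in\cN(A)$ and $\theta_m$ otherwise. In particular, it is a probability distribution, and $\E_{P_A}e^U=1$.

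\emph{Exponential moments.}
We have $|\ell_m|\le\bar\eta$. For $m\in\cN(A)$, the $P_A$-mean of $\ell_m$ given the earlier coordinates is minus the Kullback--Leibler divergence between the corresponding rows of $\hat\theta_m$ and $\theta_m$. This divergence is at most the $\chi^2$-divergence, which is at most $d(\gamma\bar\eta)^2/\gamma\le\bar\eta^2$. Applying Hoeffding's lemma one coordinate at a time gives
\begin{equation}\label{eq:mgf}
\E_{P_A}\exp\Big(t\sum_{m\in\cN'}\ell_m\Big)\le\exp\big((t^2/2+|t|)\,\bar\eta^2|\cN'|\big)\qquad\text{for all }\cN'\subseteq\cN(A),\ t\in\mathbb R .
\end{equation}

\emph{A formula for $f_I$.}
The factors outside $\cN(A)$ do not involve $x_A$, in either $P$ or $\hat P$. Hence $P_A(x_A\mid x_{-A})=\hat P(x_A\mid x_{-A})$. This is a product distribution, because $A\subseteq\cJ$. Draw $x\sim P_A$, and draw a second copy of $x_A$, independent of the first given $x_{-A}$. For $A'\subseteq A$, let $x^{A'}$ be $x$ with the coordinates in $A'$ taken from the second copy. Every $x^{A'}$ has law $P_A$.

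Since $P=P_Ae^U$, we have $P(x_{-I})=P_A(x_{-I})\,\E[e^{U(x^I)}\mid x]$ and $P(x)=P_A(x_{-I})\hat P(x_I\mid x_{-I})e^{U(x)}$. Therefore
\begin{equation}\label{eq:f}
f_I(x)=\E\big[e^{U(x^I)-U(x)}\mid x\big].
\end{equation}
The same formula holds for $I'$ when $A=I\cup I'$.

\emph{One block.}
Take $A=I$. By \eqref{eq:f}, Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{eq:mgf},
\[
\E_Pf_I^2\le\E\,e^{2U(x^I)-U(x)}\le\big(\E_{P_A}e^{4U}\cdot\E_{P_A}e^{-2U}\big)^{1/2}\le e^{8s}.
\]
Since $\E_Pf_I=1$, the first bound follows.

\emph{Two blocks.}
Take $A=I\cup I'$. Given $x$, the sequences $x^I$ and $x^{I'}$ are independent. So \eqref{eq:f} gives
\[
\E_Pf_If_{I'}=\E\,e^{U(x^A)+W},\qquad W=U(x^I)+U(x^{I'})-U(x)-U(x^A).
\]
We have $\E e^{U(x^A)}=1$ and $|e^W-1|\le|W|(1+e^W)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\big|\E_P(f_I-1)(f_{I'}-1)\big|=\big|\E\,e^{U(x^A)}(e^W-1)\big|\le\|e^{U(x^A)}\|_2\,\|W\|_4\,\|1+e^W\|_4 .
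\end{equation}
If $m\notin\cN(I)$, then $\ell_m(x^I)=\ell_m(x)$ and $\ell_m(x^A)=\ell_m(x^{I'})$, so $\ell_m$ cancels from $W$. The same holds if $m\notin\cN(I')$. Thus $W$ is a signed sum of four random variables, each distributed as $U'=\sum_{m\in\cN(I)\cap\cN(I')}\ell_m$ under $P_A$.

Put $v=\bar\eta^2|\cN(I)\cap\cN(I')|\le s$. If $v=0$, then $W=0$ and we are done. Otherwise, \eqref{eq:mgf} with $t=\pm v^{-1/2}$ gives $\E e^{|U'|/\sqrt v}\le2e^{1/2+\sqrt v}$, and so $\|W\|_4\le Ce^{s}\sqrt v$. Since $\bar\eta^2|\cN(A)|\le2s$, the other two factors in \eqref{eq:holder} are at most $Ce^{Cs}$ by \eqref{eq:mgf} and H\"older's inequality. This proves the second bound.
\end{proof}

\end{document}
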